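\documentclass[twocolumn,prl]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}
\title{Stochastic Annealing with Frozen Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the precision to which a Hamiltonian must be measured, in order to sample its thermal distribution, is set by the static susceptibility. The system is finite, and the $N$ coefficients of its two-valued terms carry independent Gaussian errors of known variance $\sigma^2$ in thermal units. Let $\chi$ be the largest susceptibility over all values of the coefficients. If $\sigma^2\chi\log(2N/\chi\epsilon)$ is below an absolute constant, one measurement yields a state whose distribution, averaged over the errors, is correct to relative accuracy $\epsilon$. No method is uniformly accurate when $\sigma^2\chi$ is large, and the logarithm cannot in general be removed. An exact sample needs $\sigma^2\chi$ repeated measurements on average in the worst case, and $O(1+\sigma^2\chi\log 2N)$ suffice, however slowly the system relaxes. These bounds count measurements, not computing time.
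\end{abstract}

\maketitle

The coefficients of a model Hamiltonian are usually fitted to data or computed by sampling, and the errors made at that stage stay frozen throughout a simulation. In this letter we determine, to within a logarithm, how large independent Gaussian errors of this kind can be before it becomes impossible to draw a state from the true thermal distribution. For every finite system whose uncertain terms are two-valued, the tolerable variance is the reciprocal of a static susceptibility. The method is to feed the previous state back into the measured Hamiltonian, with a strength equal to the error variance, which turns the errors into the thermal noise of a rapidly converging chain.

Ball, Fink and Bowler \cite{bfb} showed how an error of known distribution in an energy change can be absorbed into the acceptance probability of a move, and they named estimated model parameters as one source of such errors. The Gaussian case is the penalty method of Ceperley and Dewing \cite{cd}. Like other methods for noisy energies or forces \cite{kk,ccdr,sgc}, these rules need fresh estimates at every move. Their demand for data therefore grows with the relaxation time: it is modest in a rapidly mixing system, but can be exponentially large in the presence of barriers. Converting a single observation into a sample from another model is the statistical problem of comparing experiments, for which constructions starting from Laplace, Erlang and uniform errors are given in Ref.~\cite{lbp}. We know of no earlier bound which applies to arbitrary interactions and nearly matches the information limit.

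Let the states $\mu$ form a finite set, and let $\phi(\mu)\in\{-1,1\}^N$ list the terms whose coefficients are uncertain. These may be spins, products of spins, or rescaled indicators of contacts in a folded chain. Absorbing the inverse temperature into the coefficients $\theta\in\mathbb R^N$, the thermal distribution is
\begin{equation}
P_\theta(\mu)=\frac{w(\mu)\,e^{\theta\cdot\phi(\mu)}}{Z(\theta)},
\label{gibbs}
\end{equation}
where the arbitrary weights $w(\mu)>0$ contain the known part of the energy. The covariance matrix of $\phi$ is $C(\theta)$, the Hessian of $\log Z$. We write $\|C\|$ for its largest eigenvalue and put
\begin{equation}
\chi=\sup_{\theta}\|C(\theta)\| .
\end{equation}
We assume that some $\phi_k$ takes both values. Its mean can then be tuned to zero, so $1\le\chi\le N$.

A \emph{measurement} is a vector $x=\theta+\sigma\zeta$, where $\zeta$ is standard Gaussian in $\mathbb R^N$; repeated measurements are independent. A \emph{rule} knows $w$, $\phi$ and $\sigma$, and uses measurements and its own random numbers to output a state. As in Ref.~\cite{bfb}, output probabilities include the average over the errors. A rule is \emph{exact} if, for every $\theta$, it stops almost surely and its output has distribution $P_\theta$. Distances between distributions are in total variation, and all constants implied by $O(\cdot)$ are absolute.

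Gaussian measurements can be divided as well as averaged. Their partial sums, divided by $\sigma^2$, are the values at times $1/\sigma^2,2/\sigma^2,\dots$ of a Brownian motion with drift $\theta$. A rule can fill in the path with Brownian bridges, whose law does not involve $\theta$. The increment over a fresh time interval $1/v$, multiplied by $v$, is an independent estimate of $\theta$ with variance $v$ per coordinate, and we say that it costs \emph{precision} $1/v$. A total precision $S$ consumes $\lceil\sigma^2S\rceil$ measurements.

The crude choice is to sample $P_x$ as if the measurement were correct. For independent spins this shifts each magnetisation by $-\sigma^2\tanh\theta_k/\cosh^2\theta_k+O(\sigma^4)$. When all the fields equal one, for example, the total magnetisation exposes the mistake unless $\sigma^2=O(N^{-1/2})$, although $\chi=1$. Before improving on this we establish restrictions which no rule can escape.

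\medskip\noindent\textbf{Theorem 1.} \emph{(a) If $\sigma^2\chi\ge64$, then the output of any rule using one measurement is at distance at least $1/128$ from $P_\theta$ for some $\theta$. (b) At every $\theta$, an exact rule uses at least $\sigma^2\|C(\theta)\|$ measurements on average. (c) No exact rule uses a bounded number of measurements.}
\medskip

\emph{Proof.} (a) Choose $\theta$ and a unit vector $e$ such that $\xi=e\cdot(\phi-\langle\phi\rangle)/\sqrt\chi$ has $0.99\le\langle\xi^2\rangle\le1$ under $P_\theta$. Taylor's theorem for $\log Z$ gives $\langle\cosh\xi\rangle\le\exp(1/2)$, so $\langle\xi^4\rangle\le3.7$. By H\"older's inequality,
\[
\langle|\xi|\rangle\ge\langle\xi^2\rangle^{3/2}\langle\xi^4\rangle^{-1/2}\ge\tfrac12 .
\]
For $\theta'=\theta+e/(4\sqrt\chi)$, Jensen's inequality gives $P_{\theta'}/P_\theta\le\exp(\xi/4)$. The distance between these distributions is therefore at least
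\[
\big\langle(1-\exp(\xi/4))_+\big\rangle\ge\frac{\langle|\xi|\rangle}{8}-\frac{\langle\xi^2\rangle}{32}\ge\frac1{32}.
\]
The two measurement distributions, and hence the two outputs, are within $|\theta-\theta'|/2\sigma\le1/64$ by Pinsker's inequality. The triangle inequality gives (a).

(b) Let the mean number of measurements at $\theta$ be $\bar n<\infty$. Wald's identity and the monotonicity of relative entropy give the usual sequential bound \cite{wald}
\[
\mathrm{KL}(P_\theta\|P_{\theta'})\le\bar n\,|\theta'-\theta|^2/2\sigma^2 .
\]
Now let $\theta'\to\theta$ along the leading eigenvector of $C(\theta)$.

(c) With boundedly many measurements, $P_\theta(\mu)$ would be a Gaussian convolution of a bounded function, and so entire in $\theta$. By eq.~(\ref{gibbs}), $Z$ would have no complex zeros. But if $\phi_k$ takes both values and the other coefficients are real, then $Z=c_+e^{\theta_k}+c_-e^{-\theta_k}$ with $c_\pm>0$, which has such zeros. $\square$

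\medskip
We now construct a rule which approaches this limit. From state $\mu$, take a fresh estimate $x$ of variance $t$ and draw the next state from $P_{x+t\phi(\mu)}$. Since $|\phi|^2=N$ in every state,
\begin{equation}
P_{x+t\phi(\mu)}(\nu)\propto P_x(\nu)\,e^{-t|\phi(\nu)-\phi(\mu)|^2/2}.
\label{rule}
\end{equation}
This is a heat bath over all states, each carrying the Gaussian penalty of Refs.~\cite{bfb,cd}. Its net transition probability is
\begin{equation}
K(\mu\to\nu)=\int g^t_\mu(y)\,P_{\theta+y}(\nu)\,dy,
\label{K}
\end{equation}
where $g^s_\mu$ is the Gaussian density of mean $s\phi(\mu)$ and variance $s$,
\begin{equation}
g^s_\mu(y)=(2\pi s)^{-N/2}e^{-|y|^2/2s-sN/2}\,e^{y\cdot\phi(\mu)} .
\label{g}
\end{equation}
Write $P=P_\theta$ and $p_s=\sum_\mu P(\mu)g^s_\mu$. Equation (\ref{g}) gives $P_{\theta+y}(\nu)=P(\nu)g^s_\nu(y)/p_s(y)$, whence
\begin{equation}
\frac{K(\mu\to\nu)}{P(\nu)}=\int\frac{g^t_\mu\,g^t_\nu}{p_t}\,dy .
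\label{balance}
\end{equation}
The right side is symmetric, so detailed balance holds exactly for the \emph{true} Hamiltonian, for every $t$.

As a Markov chain, $K$ is the proximal sampler \cite{lst,ccsw} associated with Eldan's stochastic localisation \cite{eldan}. The point here is that its auxiliary noise can be supplied by the measurement error, so that it can be run without knowing $\theta$. Chen and Eldan \cite{ce} showed how a covariance bound controls relative entropy under stochastic localisation. We adapt their argument to a R\'enyi divergence and to a local covariance bound, which gives control of every individual probability.

\medskip\noindent\textbf{Theorem 2.} \emph{Let $0<\epsilon<1$ and $1\le\kappa\le N$. Put $L=\log(4N/\epsilon)$, $\delta=4\sqrt{L/\kappa}$ and $t=1/4\kappa$, and let $n$ be even with $n\ge2\lceil\log_2(4N/\kappa\epsilon)\rceil+2$. If}
\begin{equation}
\|C(\theta')\|\le\kappa\quad\text{whenever}\quad|\theta'-\theta|_\infty\le\delta,
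\label{local}
\end{equation}
\emph{then for all states $\mu,\nu$,}
\begin{equation}
\left|\frac{K^n(\mu\to\nu)}{P_\theta(\nu)}-1\right|\le\epsilon .
\label{pointwise}
\end{equation}
\emph{All $n$ steps can be made from one measurement provided $\sigma^2\le1/(4\kappa n)$. Condition (\ref{local}) holds at every $\theta$ when $\kappa=\chi$.}
\medskip

\emph{Proof.} For a distribution $R$ on the states define $D(R)=\log\sum_\mu R(\mu)^2/P(\mu)$. Put $r_s=\sum_\mu R(\mu)g^s_\mu$ and
\[
u(s)=\log\int\frac{r_s^2}{p_s}\,dy\ \ge0 .
\]
The same kernel $P_{\theta+y}$ carries $r_t$ to $RK$ and $p_t$ to $P$. The Cauchy--Schwarz inequality therefore gives $D(RK)\le u(t)$.

To differentiate $u$, let $a(y)=\sum R(\mu)e^{y\cdot\phi(\mu)}$, $b(y)=\sum P(\mu)e^{y\cdot\phi(\mu)}$ and $f=a^2/b$. Then
\[
e^{u(s)}=e^{-sN/2}\,\mathbb E f(\sqrt s\,\zeta),\qquad u(0)=0 .
\]
With $\Delta$ the Laplacian, we have $\Delta a=Na$ and $\Delta b=Nb$. Hence
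\[
\Delta f=(N+2|d|^2)f,\qquad d(y)=\nabla\log a-\nabla\log b .
\]
All derivatives of $f$ grow at most exponentially, so the heat equation yields
\begin{equation}
u'(s)=\langle|d(y)|^2\rangle_s ,
\label{derivative}
\end{equation}
where $\langle\cdot\rangle_s$ is the average over the probability density $e^{-u(s)}r_s^2/p_s\propto e^{-|y|^2/2s}f(y)$.

The vector $d(y)$ is the difference between the means of $\phi$ under $R_y=Rg^s/r_s$ and under $P_{\theta+y}$. In particular $|d|_\infty\le2$. Suppose that $|y|_\infty\le\delta/2$. Since $2/\kappa\le\delta/2$, the segment from $\theta+y$ to $\theta+y+d/\kappa$ lies in the cube (\ref{local}). The variational inequality for relative entropy, with test function $d\cdot\phi/\kappa$, and Taylor's theorem for $\log Z$ give
\[
\mathrm{KL}(R_y\|P_{\theta+y})\ge\frac{|d|^2}{\kappa}-\frac\kappa2\frac{|d|^2}{\kappa^2}=\frac{|d|^2}{2\kappa}.
\]
By Jensen's inequality the left side is at most $D_y=\log\sum_\mu R_y(\mu)^2/P_{\theta+y}(\mu)$, which is non-negative for every $y$. Moreover,
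\[
\frac{r_s^2}{p_s}\,e^{D_y}=\sum_\mu\frac{R(\mu)^2}{P(\mu)}\,g^s_\mu(y).
\]
Integrating, and using Jensen's inequality again, we get $\langle D_y\rangle_s\le D(R)-u(s)$. Thus eq.~(\ref{derivative}) implies
\begin{equation}
u'(s)\le2\kappa\,[D(R)-u(s)]+4N\big\langle\mathbf 1_{|y|_\infty>\delta/2}\big\rangle_s .
\label{ode}
\end{equation}

To bound the last term note that $|\partial_k\log f|\le3$. Completing the square gives $\langle e^{\lambda y_k}\rangle_s\le e^{\lambda^2s/2+3|\lambda|s}$ for all real $\lambda$. For $s\le t$ we have $3s\le\delta/4$, so Chernoff's bound gives
\[
\big\langle\mathbf 1_{|y|_\infty>\delta/2}\big\rangle_s\le2Ne^{-\delta^2/32t}=2Ne^{-2L}=\frac{\epsilon^2}{8N}.
\]
Integrating eq.~(\ref{ode}) up to $t=1/4\kappa$ now shows that
\begin{equation}
D(RK)\le\tfrac12D(R)+\epsilon^2/8 .
\label{contract}
\end{equation}

The first step is bounded separately. By convexity $1/p_t\le\sum_{\mu'}P(\mu')/g^t_{\mu'}$, and eq.~(\ref{g}) gives
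\[
\int\frac{g^t_\mu g^t_\nu}{g^t_{\mu'}}\,dy=e^{t(|\phi(\mu)+\phi(\nu)-\phi(\mu')|^2-N)/2}\le e^{4tN}.
\]
By eq.~(\ref{balance}), $D\le N/\kappa$ after one step from any state. After $j=n/2$ steps, eq.~(\ref{contract}) gives $D\le2^{1-j}N/\kappa+\epsilon^2/4\le\epsilon/2$.

Finally put $h_\mu(\mu')=K^j(\mu\to\mu')/P(\mu')-1$, so that $\sum Ph_\mu^2\le e^{\epsilon/2}-1\le\epsilon$. Detailed balance gives
\[
\frac{K^n(\mu\to\nu)}{P(\nu)}-1=\sum_{\mu'}P(\mu')\,h_\mu(\mu')\,h_\nu(\mu'),
\]
and eq.~(\ref{pointwise}) follows by Cauchy--Schwarz. The $n$ steps cost precision $4\kappa n$, which one measurement supplies when $4\kappa n\sigma^2\le1$. $\square$

\medskip
Theorems 1 and 2 locate the tolerable variance of every system to within a factor of order $\log(2N/\chi\epsilon)$. A bound in terms of $N$ and $\chi$ cannot do without this factor.

\medskip\noindent\textbf{Theorem 3.} \emph{There are absolute constants $\epsilon_0,c_0>0$ with the following property. Whenever the integer $\chi$ divides $N$, there is a system with these values of $N$ and $\chi$ for which a rule using one measurement can be within distance $\epsilon\le\epsilon_0$ of $P_\theta$ for all $\theta$ only if $\sigma^2\chi\log(2N/\chi\epsilon)\le c_0$.}
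\medskip

\emph{Proof.} Take $m=N/\chi$ spins with $w=1$, and repeat each spin $\chi$ times in the list $\phi$. The largest susceptibility is then $\chi$. Give the coefficients belonging to one spin a common value $h/\chi$. That spin has mean $\tanh h$, and the sum of its measured coefficients is a sufficient statistic, with mean $h$ and variance $v=\sigma^2\chi$.

Draw the $m$ fields independently, either all from the standard Gaussian density $\gamma(h)$ or all from $\gamma(h)(1+\sin\omega h)$, where $\omega\ge2$. Under the first choice the posterior of $h$ is Gaussian with variance $v'=v/(1+v)$. The likelihood ratio for one statistic is one plus the posterior mean of $\sin\omega h$, so it differs from one by at most $e^{-\omega^2v'/2}$. Each statistic thus contributes at most $e^{-\omega^2v'}$ to the relative entropy. By Pinsker's inequality the two distributions of data are within $\sqrt m\,e^{-\omega^2v'/2}$.

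The true spins, averaged over the fields, are independent. Their mean is zero in the first case, and in the second it is
\[
M=\operatorname{Im}\int\gamma(h)\,e^{i\omega h}\tanh h\,dh .
\]
Moving the contour to $\operatorname{Im}h=\pi$, across the pole at $i\pi/2$, gives
\[
M\ge\sqrt{2\pi}\,e^{\pi^2/8-\pi\omega/2}-e^{\pi^2/2-\pi\omega}\ge e^{-2\omega}.
\]
By the standard estimate for binomial distributions, the two spin distributions are at distance at least $c\min(1,M\sqrt m)$, with $c\in(0,1)$ absolute. Hence
\[
2\epsilon\ge c\min(1,\sqrt m\,e^{-2\omega})-\sqrt m\,e^{-\omega^2v'/2}.
\]
Choose $\omega=\frac12\log(c\sqrt m/4\epsilon)$. For small $\epsilon_0$ this is at least $2$, is of order $\log(2m/\epsilon)$, and makes the first term on the right equal to $4\epsilon$. It follows that $e^{-\omega^2v'/2}\ge(c/2)e^{-2\omega}$, so $v'=O(1/\omega)$. Decreasing $\epsilon_0$ ensures $v'\le1/2$, and then $v\le2v'=O(1/\omega)$. $\square$

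\medskip
We next remove the residual error altogether. By Theorem 1(c) the number of measurements must then be random. The rule below needs no advance information about $\theta$, and adapts to the susceptibility near its true value.

\medskip\noindent\textbf{Theorem 4.} \emph{Every system of the form (\ref{gibbs}) has an exact rule with the following property. If $\kappa_0\ge1$ and $\|C(\theta')\|\le\kappa_0$ whenever $|\theta'-\theta|_\infty\le40\sqrt{\log(2N)/\kappa_0}$, then its mean number of measurements at $\theta$ is}
\begin{equation}
O(1+\sigma^2\kappa_0\log2N).
\end{equation}
\emph{In particular this holds at every $\theta$ with $\kappa_0=\chi$.}
\medskip

The idea of correcting a very accurate sampler by a rarely needed calculation is used in Ref.~\cite{glmp}, where the target is known. Here the correction depends on the unknown $\theta$. We realise it as a Bernoulli factory \cite{ko}, built by choosing a random term of a telescoping series as in Ref.~\cite{rg}.

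\emph{Proof.} Fix $\epsilon=1/(200N^4)$, so that $L=\log(4N/\epsilon)\le10\log2N$, and let $n=2\lceil\log_2(4N/\epsilon)\rceil+2$.

A candidate state is generated as follows. Try the levels $\kappa=\min(2^i,N)$, $i=0,1,\dots$, in turn; there are at most $N$ distinct levels. At each, put $\delta=4\sqrt{L/\kappa}$ and take a pilot estimate $z$ of variance $\tau=1/\kappa n$. Stop if $\|C\|\le\kappa$ throughout the cube of radius $2\delta$ about $z$, as is certainly true at $\kappa=N$. Then make $n$ steps of rule (\ref{rule}) from a fixed state, with $t=1/4\kappa$ and fresh estimates. Call the distribution of the result $q_\theta$.

Stopping at level $\kappa$ costs precision at most $7\kappa n$ in all. We may assume $\kappa_0\le N$. The first level with $\kappa\ge\kappa_0$ has $\kappa\le2\kappa_0$ and $3\delta\le40\sqrt{\log(2N)/\kappa_0}$. The search can pass this level only if $|z-\theta|_\infty>\delta$, which has probability at most $2Ne^{-8L}\le1/N$. The mean precision used for a candidate is therefore $O(\kappa_0n)$.

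We claim that $q_\theta$ is accurate for \emph{every} $\theta$, even though a pilot may be misleading. Given the final level and its pilot, let $\tilde\theta$ be the point nearest to $\theta$ in the cube of radius $\delta$ about $z$. Theorem 2 applies at $\tilde\theta$, and
\[
|\theta-\tilde\theta|_1=\sum_k(|z_k-\theta_k|-\delta)_+ .
\]
Imagine that pilots are drawn at all the levels, and let $U$ be the sum of these expressions over the levels. We have $|\partial_k\log P_\theta(\nu)|\le2$, and by eq.~(\ref{K}) the same bound holds for $\log K$. Moving from $\tilde\theta$ to $\theta$ therefore changes $K^n/P$ by a factor between $e^{-\lambda U}$ and $e^{\lambda U}$, where $\lambda=2n+2$. Since $\lambda\le\delta/\tau$, each of the at most $N^2$ independent terms of $U$ satisfies
\begin{align*}
\mathbb E\,e^{\lambda(|z_k-\theta_k|-\delta)_+}&\le1+2\,\mathbb E\,e^{(\delta/\tau)(z_k-\theta_k-\delta)}\\
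&=1+2e^{-\delta^2/2\tau}\le1+2e^{-8L}.
\end{align*}
Thus $\mathbb Ee^{\lambda U}\le1+\epsilon$, and $\mathbb Ee^{-\lambda U}\ge1/(1+\epsilon)$ by Jensen's inequality. Consequently
\begin{equation}
\frac{1-\epsilon}{1+\epsilon}\le\frac{q_\theta(\nu)}{P_\theta(\nu)}\le(1+\epsilon)^2 .
\label{candidate}
\end{equation}
For a given candidate $\nu$, define
\[
\rho(\theta)=P_\theta(\nu)/q_\theta(\nu)-1 .
\]
This is a known function on $\mathbb R^N$, with $\sup|\rho|\le3\epsilon$.

It is also smooth. The candidate uses the Brownian path only up to time $S=7Nn$, and the endpoint is sufficient for $\theta$. Hence $q_\theta(\nu)$ is the convolution of a function with values in $[0,1]$ and a Gaussian of variance $1/S$. It is therefore entire, and for real vectors $y,y'$,
\begin{align*}
|q_{\theta+y+iy'}(\nu)|&\le e^{S|y'|^2/2}q_{\theta+y}(\nu)\\
&\le2e^{S|y'|^2/2+2|y|_1}q_\theta(\nu),
\end{align*}
where the last step uses eq.~(\ref{candidate}). Cauchy's estimate, with radius $S^{-1/2}$ in the coordinates being differentiated, bounds each partial derivative of order $j\le4$ by $O(S^{j/2})q_\theta(\nu)$. The corresponding derivatives of $P_\theta(\nu)$ are $O(1)P_\theta(\nu)$, because $\phi$ is bounded. So $\rho$ has bounded derivatives up to order four, and $\sup|\Delta^2\rho|\le B$, where $B$ is an absolute constant times $N^2S^2$.

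Write $H_sF(\theta)=\mathbb EF(\theta+\sqrt s\,\zeta)$. These operators commute with each other and with $\Delta$, and
\[
\sup|(1-H_s)F|\le\min\big(2\sup|F|,\ \tfrac s2\sup|\Delta F|\big).
\]
Set $s_i=8^{-i}\sqrt{\epsilon/B}$, $\rho_0=\rho$ and $\rho_{i+1}=(1-H_{s_i})\rho_i$. Then $|\rho_1|\le6\epsilon$, and $|\rho_i|\le2^{i-2}s_{i-2}s_{i-1}B/4$ for $i\ge2$. In all cases $|\rho_i|\le\eta_i=192\,\epsilon\,32^{-i}$, and $\sum\eta_i<1$. Telescoping gives
\begin{equation}
\rho(\theta)=\sum_{i\ge0}H_{s_i}\rho_i(\theta).
\label{series}
\end{equation}

Now choose the index $i$ with probability $\eta_i$, take a fresh estimate $x$ of variance $s_i$, and accept the candidate with probability
\begin{equation}
A(x)=\tfrac12\big(1+\rho_i(x)/\eta_i\big),
\end{equation}
which lies between $0$ and $1$. If no index is chosen, accept with probability $1/2$. By eq.~(\ref{series}), the net acceptance probability is $(1+\rho(\theta))/2=P_\theta(\nu)/2q_\theta(\nu)$. The mean precision spent on this decision is
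\[
\sum_i\eta_i/s_i=256\sqrt{\epsilon B}=O(n).
\]

Each round thus outputs $\nu$ with probability exactly $P_\theta(\nu)/2$. We repeat independent rounds until one succeeds, which takes two rounds on average. The output has distribution $P_\theta$. The mean total precision is $O(\kappa_0n)=O(\kappa_0\log2N)$, which gives the stated number of measurements. $\square$

\medskip
As a first example take an Ising ferromagnet on any finite graph, with known couplings and measured fields of either sign. The FKG inequality and the inequality of Ding, Song and Sun \cite{dss} state that $0\le C_{kl}(\theta)\le C_{kl}(0)$ for all fields $\theta$. Hence $\chi=\|C(0)\|$, which on a periodic lattice is the ordinary zero-field susceptibility. By Theorems 1 and 4, the optimal worst-case mean number of measurements for an exact sample lies between $\sigma^2\chi$ and $O(1+\sigma^2\chi\log2N)$ at every temperature. For square lattice boxes with free boundaries, $\chi$ is bounded above the Curie point, and it is $O(N^{7/8})$ at that point, where correlations decay with exponent $1/4$ \cite{mw}. In the ordered phase we still have $\chi\le N$. Neither critical slowing down nor the barrier between the two phases adds to the demand for data.

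As an example from optimisation, let the states be the spanning trees of a connected graph with $N$ edges, or more generally the bases of a matroid. Let the energy be the sum of the edge costs, each measured once with Gaussian error of standard deviation $\sigma_E$. The generating polynomial of the bases is log-concave on the positive orthant \cite{aov}. Equivalently, for any costs, the covariance matrix of the edge indicators is at most the diagonal matrix of their means. Thus $\chi\le4$, while $\sigma=\sigma_E/2T$. Theorem 2 samples the true thermal distribution, to relative accuracy $\epsilon$, down to a temperature of order $\sigma_E\sqrt{\log(2N/\epsilon)}$. The local hypotheses also cover measured couplings: if $\|C\|$ stays bounded on a cube of fixed size about $\theta$, Theorem 4 applies with $\kappa_0=O(\log2N)$.

Rule (\ref{rule}) does not even require that the erroneous coefficients be seen. Programming errors are a serious obstacle for analogue Ising machines \cite{amh}. Suppose an idealised machine adds fresh independent Gaussian errors of known variance $t$ to the coefficients at each programming, and then equilibrates. Programming it with $\theta+t\phi(\mu)$, where $\mu$ is its previous output, realises the chain $K$, whose equilibrium is exactly $P_\theta$. With $\kappa=\chi$ the entropy bound above holds for every $y$, so the last term of eq.~(\ref{ode}) is absent. Each cycle then multiplies $D$ by at most $1-e^{-2\chi t}$, whatever the size of $t$.

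The main limitations are that the errors are Gaussian with known variance, and that we have counted measurements rather than computation. The rule of Theorem 2 calls for logarithmically many samples from fully specified thermal distributions, so it is efficient whenever those can be drawn efficiently. We make no such claim for the covariance test or the correction step in Theorem 4. The guarantees concern one output state, and further independent states require further precision.

The measurement cost of cooling was found in Ref.~\cite{bfb} to grow as $1/T^2$ for each move. When the uncertainty lies in the coefficients of two-valued terms, our results show that this cost need not be paid move by move. With errors $\sigma_E$ in energy units, an exact equilibrium state costs of order $1+\chi\sigma_E^2/T^2$ measurements in total, up to a factor $\log2N$, and in the worst case no rule needs fewer.

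\end{document}
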